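# A SHORT PROOF OF INPUT-TO-STATE STABILITY FOR A TRAFFIC MODEL UNDER PI-REGULATOR CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Papageorgiou proved that an uncertain scalar traffic model under a saturated PI-regulator is globally Input-to-State Stable, provided that the outflow function and the parameters satisfy certain sector-type conditions. This note gives a shorter, self-contained proof under the same assumptions. A linear change of variable turns the regulator into a saturated proportional law with an offset, and yields a convex, piecewise linear Lyapunov function that contains no saturation. The original convergence rate is retained, and the gain with respect to the uncontrollable inflow is strictly reduced.

**Keywords:** input-to-state stability, discrete-time systems, PI-regulator.

## 1. Introduction

Freeway ramp metering [7] and the gating of urban networks [6] lead to storage models with three features:

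- The outflow is an uncertain nonlinear function of the stored amount.
- The inflow has a controlled and an uncontrolled part, and it is cut off when space runs out.
- The controlled part is confined to an interval.

The following model of this kind is studied in [4]:

$$x^+=x-f(d,x)+\min(u+v,\,a-x). \tag{1.1}$$

Here $x\in[0,a]$ is the storage, $u\in[b_{\min},b_{\max}]$ is the control, $v\in\Re_+$ is the uncontrollable inflow, and the uncertainty $d$ ranges over a compact set $D\subseteq\Re$. The constants satisfy $a>0$ and $0\le b_{\min}<b_{\max}$. The function $f$ is continuous with $0\le f(d,x)\le x$, so that $x^+\in[0,a]$. The operating point is fixed by the next assumption.

**(H1)** *The point $(x^*,u^*,v^*)\in(0,a)\times(b_{\min},b_{\max})\times\Re_+$ satisfies $f(d,x^*)=u^*+v^*<a-x^*$ for every $d\in D$.*

Let $y$ and $w$ store the previous values of $x$ and $u$. The PI-regulator with gains $k_1,k_2$ is

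$$u=P\big(w-k_1(x-y)-k_2(x-x^*)\big),\qquad y^+=x,\qquad w^+=u, \tag{1.2}$$

where $P(z):=\max(b_{\min},\min(z,b_{\max}))$. The closed-loop system (1.1), (1.2) has state $(x,y,w)\in S:=[0,a]^2\times\Re$.

The main result of [4], Theorem 3.2, is an explicit global Input-to-State Stability (ISS) estimate for this system. Its proof passes to a time-shifted planar system and uses a Lyapunov function that contains $P$. The disturbance must then be followed through two saturated terms before a three-case analysis can begin. We know of no other proof; the later works [3,5] treat networks and other feedback laws. This note addresses two questions:

1) Can the saturation be kept out of the Lyapunov function?
2) Can this be done without weakening the estimate?

Both answers are affirmative. We work directly with (1.1), (1.2), and the proof of the estimate uses the Lipschitz property of $P$ once. Piecewise linear Lyapunov functions are classical (see [1]), as is the derivation of ISS from a one-step dissipation inequality (see [2]). The ingredients retained from [4] are listed in Remark 2.4. No result from the literature is used in the proof.

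Section 2 contains the assumptions, the theorem and its proof. Section 3 compares the constants in an example, and Section 4 concludes.

**Notation.**

* $\Re_+:=[0,+\infty)$. A superscript $+$ marks the value of a quantity at the next time step.
* For a given $q\in(0,1]$ we set $g(z):=\max(z,-qz)$. Then $q|z|\le g(z)\le|z|$ and $g(z+z')\le g(z)+|z'|$.

## 2. Global Results

We first recall the assumptions of [4]. The first is

$$\theta:=a-x^*-v^*-b_{\max}>0. \tag{2.1}$$

The second involves a constant $r$. To state it, we abbreviate

$$\beta:=k_1+k_2+r,\qquad e:=x-x^*,\qquad p:=P(u^*+re),\qquad h:=a-x^*-f(d,x),$$

$$E:=e+p-f(d,x)+v^*,\qquad Z:=(1-\beta)p+\beta f(d,x)-\beta v^*-(\beta-k_1)e-u^*.$$

**(H2)** *There are constants $r\le(b_{\min}-u^*)/\theta$ with $0<\beta<2$, $\lambda_i\in[0,1)$, $\gamma_i\in(0,1-\lambda_i)$ $(i=1,2)$, $L\in[0,1)$, $q\in(0,1]$, $M>1$ and $\ell\in[0,\lambda]$, where*

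$$\lambda:=\max\big(M^{-1}+|1-\beta|,\ L,\ \lambda_1+M\gamma_1,\ \lambda_2+M\gamma_2\big), \tag{2.2}$$

*such that the following hold for every $d\in D$. For $x\in[a-v^*-b_{\max},a]$,*

$$0\le(M^{-1}+\beta)h\le(LM^{-1}+k_1)e-u^*-\ell b_{\min}+(1+\ell)\max(b_{\min},a-v^*-x), \tag{2.3}$$

$$(M^{-1}-\beta)h\le(LM^{-1}-k_1)e+u^*-\ell b_{\min}-(1-\ell)b_{\max}. \tag{2.4}$$

*For $x\in[x^*,a-v^*-b_{\min}]$,*

$$-\lambda_1q^{-1}e\le E\le\lambda_1e,\qquad |Z|\le\gamma_1e. \tag{2.5}$$

*For $x\in[0,x^*]$,*

$$\lambda_2e\le E\le-\lambda_2qe,\qquad |Z|\le\gamma_2q|e|. \tag{2.6}$$

These are inequalities (3.2)–(3.7) of [4], with (3.2) multiplied by $-(M^{-1}+\beta)$ and with $e$ added to (3.4) and (3.6). In the position of $\ell$, the statement in [4] has $\lambda$, whereas the proof there uses $L$. Allowing any $\ell\in[0,\lambda]$ covers both readings.

The last assumption, taken from (3.33) of [4], is

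$$\frac1{1-|1-\beta|}<M<\min_{i=1,2}\frac{1-\lambda_i}{\gamma_i}. \tag{2.7}$$

Under (H2), it says exactly that $\lambda<1$. Note also that $r<0$, because $u^*>b_{\min}$.

The proof rests on replacing $w$ by the variable

$$s:=w-u^*+k_1(y-x^*)-\beta(x-x^*).$$

Substitution turns the regulator (1.2) into

$$u=P(u^*+re+s),\qquad s^+=u-u^*+k_1e-\beta e^+. \tag{2.8}$$

Thus the regulator is the proportional law $p$ with an offset $s$ inside the saturation. We measure the state by the sizes of the error $e$ and the offset $s$.

**Lemma 2.1:** *Assume (H1), (H2), (2.1) and (2.7), and define*

$$W:=g(e)+M|s|.$$

*Then, for every $(x,y,w)\in S$, $d\in D$ and $v\in\Re_+$, system (1.1), (1.2) satisfies*

$$W^+\le\lambda W+(1+M\beta)|v-v^*|. \tag{2.9}$$

**Proof:** Replacing $v$ by $v^*$ leaves $u$ unchanged and moves $e^+$ by at most $|v-v^*|$. By (2.8), it moves $s^+$ by at most $\beta|v-v^*|$. Hence it suffices to show that $W^+\le\lambda W$ when $v=v^*$.

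Put $\delta:=u-p$. Since $P$ is 1-Lipschitz, (2.8) gives $|\delta|\le|s|$. We consider the two branches of the minimum in (1.1).

CASE 1: $u+v^*\le a-x$.

Here $x\le a-v^*-b_{\min}$, so (2.5) or (2.6) applies. For $i=1$ or $i=2$, respectively, these conditions read $g(E)\le\lambda_ig(e)$ and $|Z|\le\gamma_ig(e)$. Equations (1.1) and (2.8) give $e^+=E+\delta$ and $s^+=Z+(1-\beta)\delta$. Therefore

$$W^+\le(\lambda_i+M\gamma_i)\,g(e)+\big(M^{-1}+|1-\beta|\big)M|\delta|\le\lambda W.$$

CASE 2: $u+v^*>a-x$.

Here $e^+=h$ and $\max(b_{\min},a-v^*-x)\le u\le b_{\max}$. In particular $e\ge\theta$, so (2.3) and (2.4) apply. Moreover $re\le r\theta\le b_{\min}-u^*$, so $p=b_{\min}$ and $\delta=u-b_{\min}$.

Since $0\le\ell<1$, both inequalities remain true when $u$ replaces the maximum in (2.3) and $b_{\max}$ in (2.4). As $s^+=u-u^*+k_1e-\beta h$, they then read

$$M^{-1}h-s^+\le LM^{-1}e+\ell\delta,\qquad M^{-1}h+s^+\le LM^{-1}e+\ell\delta .$$

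Finally, $h\ge0$ by (2.3), and so

$$W^+=h+M|s^+|\le Le+\ell M\delta\le\lambda W.\qquad ◁$$

Iterating (2.9) gives the main result.

**Theorem 2.2:** *Assume (H1), (H2), (2.1) and (2.7), and let $\lambda<1$ be given by (2.2). For every initial condition in $S$, all inputs $\{d(i)\in D\}_{i=0}^\infty$, $\{v(i)\in\Re_+\}_{i=0}^\infty$ and all $t\ge1$, the solution of (1.1), (1.2) satisfies*

$$\begin{aligned}\max\big(q(x^*-x(t)),\,x(t)-x^*\big)\le{}&K\lambda^t\big(|x(0)-x^*|+|y(0)-x^*|+|w(0)-u^*|\big)\\&+\frac{1+M\beta}{1-\lambda}\max_{0\le i<t}|v(i)-v^*|,\end{aligned} \tag{2.10}$$

*where $K:=\max(1+M\beta,\ M|k_1|,\ M)$. Moreover,*

$$K\le M(1+|r|+|k_1|+|k_2|),\qquad 1+M\beta<1+M|k_1+k_2|+M|r|. \tag{2.11}$$

Theorem 3.2 of [4] is estimate (2.10) with $K$ and $1+M\beta$ replaced by the right-hand sides in (2.11). It is therefore contained in Theorem 2.2.

**Proof:** Lemma 2.1 and induction give

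$$W(t)\le\lambda^tW(0)+\frac{1+M\beta}{1-\lambda}\max_{0\le i<t}|v(i)-v^*|. \tag{2.12}$$

By the definitions of $W$ and $s$,

$$g(x-x^*)\le W\le(1+M\beta)|x-x^*|+M|k_1||y-x^*|+M|w-u^*|.$$

Together these prove (2.10). The first inequality in (2.11) holds because $M>1$ and $\beta\le|r|+|k_1|+|k_2|$. The second holds because $r<0$. ◁

**Remark 2.3:** Estimate (2.12) controls the whole state. Indeed, $|y^+-x^*|=|e|\le q^{-1}W$, and (2.8) with $P(u^*)=u^*$ gives

$$|w^+-u^*|\le|re+s|\le(1+q^{-1}|r|)W.$$

Under the assumptions of Theorem 2.2, the closed-loop system is thus ISS with respect to $v-v^*$, uniformly in $d$, with exponential decay and linear gain.

**Remark 2.4:** The function $g$, the weight $M$, the comparison law $p$ and the separation of the two inflow regimes come from [4]. The estimates in our two cases are condensed forms of estimates made there. What changes is the Lyapunov function. In our notation, that of [4] is $g(e)+M|u-p|$, which compares the two control laws after saturation, whereas $W$ compares them before saturation.

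For $v=v^*$, the quantity $W^+$ occurs in (3.19) and (3.25) of [4] as an intermediate upper bound. The new observation is that this bound is itself the next value of a Lyapunov function on $S$. This has three effects:

* The auxiliary time-shifted system (3.35)–(3.37) of [4] is not needed.
* The disturbance analysis (3.14)–(3.18) of [4] reduces to noting that $v$ moves $(e^+,s^+)$ along the fixed direction $(1,-\beta)$.
* The cancellation between $k_1+k_2>0$ and $r<0$ is kept, which lowers the coefficient of $|v-v^*|$ by exactly $2M|r|$.

## 3. Illustrative Example

**Example 3.1:** Example 4.1 of [4] has $f(x)=x\exp(-x/10)$, $a=16.8$, $x^*=10$, $u^*=1$, $v^*=10\exp(-1)-1$, $b_{\min}=0$, $b_{\max}=3.1$, $k_1=0.9$ and $k_2=1.08$. Assumption (H2) is checked there graphically with $r=-0.98$, $\beta=q=1$, $L=0.99$, $M=1.025$, $(\lambda_1,\gamma_1)=(0.82,0.17)$ and $(\lambda_2,\gamma_2)=(0.6,0.39)$. For these values the constants are as follows.

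| | Theorem 3.2 of [4] | Theorem 2.2 |
|---|---|---|
| Rate $\lambda$ | 0.99975 | 0.99975 |
| Factor of the initial deviation | 4.059 | 2.025 |
| Gain multiplied by $1-\lambda$ | 4.034 | 2.025 |

Both terms of the estimate are roughly halved. ◁

## 4. Concluding Remarks

Under the assumptions of [4], the ISS property of the PI-controlled model follows from one inequality for the function $g(e)+M|s|$ (Lemma 2.1). The resulting estimate (Theorem 2.2) contains the original one and has a smaller gain. The assumptions are sufficient conditions only, and we do not claim that the constants in (2.10) are optimal. It would be of interest to find a similar offset variable for models with input delays.
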